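# Largest Eigenvalues of the Conjugate Kernel with Dependent Weights and Data: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Conjugate Kernel $M=\frac1mYY^\top$, $Y=f(WX/\sqrt n)$, when all dimensions are proportional and $f$ is smooth, has polynomially bounded derivatives and has Gaussian mean zero. Benigni and Péché found the limit of its largest eigenvalue when $W$ and $X$ have i.i.d. entries. We ask how much dependence their conclusions can bear. The rows of $W$ and the columns of $X$ are here i.i.d. isotropic vectors whose Poincaré constants are at most $P$.

If $P\le n^{1/2-\varepsilon}$, the bulk is unchanged and at most two eigenvalues stay above it. If $P\le n^{1/4-\varepsilon}$ and third moments vanish, we locate both of them: the kurtosis minus one is replaced by the thin-shell variance $\operatorname{Var}(|w|^2)/n$, assumed bounded. This covers all symmetric isotropic log-concave weights and data.

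Both exponents are optimal. At $P=O(n^{1/2})$, every nonlinear $f$ can have any prescribed number of outliers above the same bulk. At $P=O(n^{1/4})$, a vanishing second Hermite coefficient no longer rules out an outlier. We also show that the Hanson–Wright inequality cannot replace the Poincaré inequality.

## 1. Introduction

A random single-layered network sends a data matrix $X$ to the features $Y=f(WX/\sqrt n)$. Regression on these features is governed by the spectrum of $M=\frac1mYY^\top$. The limiting empirical eigenvalue distribution (e.e.d.) of $M$ was studied in [PW17, LLC18, BP21, Pé19, FW20].

Benigni and Péché [BP22] turned to the largest eigenvalue, for i.i.d. entries with vanishing third moment. They showed that it behaves as in a linear model with a rank two perturbation. The strength of the perturbation is set by the kurtoses of the entries and by the squared second Hermite coefficient $\theta_3$ of $f$. In particular no eigenvalue leaves the bulk when $\theta_3=0$. For kernel matrices, absence of outliers had been proved for odd $f$ in [FM19].

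Later work on these outliers takes the weights Gaussian. Wang, Wu and Fan [WWF24] treat nearly orthonormal data and several layers when $\theta_3=0$. Cranston, Wang, Kemp and Mahoney [CWKM26] locate the two outliers of [BP22], together with informative ones, for a Gaussian mixture.

There is also a general theory of sample covariance matrices whose columns satisfy concentration of quadratic forms [WWF24, FMPW26, MM26]. It applies to $Y$ conditionally on $W$, for sufficiently concentrated data. Its answers are expressed through the population covariance of the features, whose largest eigenvalues remain to be found. We know of no result that locates the outliers for general weights and data when both have dependent coordinates.

We measure dependence by the Poincaré constant and find two critical exponents. The rank two structure of [BP22] survives up to $n^{1/2}$, and so does the absence of outliers for odd $f$ and symmetric laws. The criterion $\theta_3=0$ survives only up to $n^{1/4}$. These two conditions for the absence of outliers therefore tolerate different amounts of dependence.

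Section 2 states the results and outlines the argument. Section 3 contains moment bounds. Section 4 studies the integral operator attached to $f$, and Section 5 treats sample covariance matrices under weak concentration. Section 6 proves the main theorems and builds the examples.

## 2. Model and results

Write $n$ for the input dimension. The $n_1$ rows of $W$ are copies of a vector $w\in\mathbb R^n$, the $m$ columns of $X$ are copies of a vector $x\in\mathbb R^n$, and all these copies are independent. Both vectors are *isotropic*: they have mean zero and identity covariance. Their laws may depend on $n$. We assume
$$n/m\to\phi,\qquad n/n_1\to\psi,\qquad \phi,\psi\in(0,\infty),\qquad \gamma:=\phi/\psi .$$

Let $P\ge1$ be the smallest constant such that
$$\operatorname{Var}h(w)\le P\,\mathbb E|\nabla h(w)|^2\quad\text{and}\quad \operatorname{Var}h(x)\le P\,\mathbb E|\nabla h(x)|^2$$
for all smooth $h$. Define the *thin-shell variances*
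$$\kappa_w=\tfrac1n\operatorname{Var}|w|^2,\qquad \kappa_x=\tfrac1n\operatorname{Var}|x|^2 .$$
For i.i.d. coordinates, $\kappa_w=\operatorname{Kurt}(W)-1$.

The activation $f\not\equiv0$ is smooth, each of its derivatives grows at most polynomially, and $\mathbb Ef(\mathcal N)=0$, where $\mathcal N$ is a standard Gaussian. Set
$$b=\mathbb Ef'(\mathcal N),\qquad d=\tfrac12\mathbb Ef''(\mathcal N),\qquad \theta_1=\mathbb Ef(\mathcal N)^2,\qquad\theta_2=b^2,\qquad\theta_3=d^2 .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M=\frac1mYY^\top$, where $Y=f(WX/\sqrt n)$. Let $\mu$ be the limiting e.e.d. for i.i.d. entries, and let $\mathbf u_+$ be its top edge. By [Pé19], $\mu$ is also the limit when $Y$ is replaced by $\sqrt{\theta_1-\theta_2}\,\tilde Z+\sqrt{\theta_2/n}\,\tilde W\tilde X$, with independent standard Gaussian matrices.

For $u>\theta_2$, put
$$\omega(u)=\theta_1+\frac{\theta_2^2}{u-\theta_2},\qquad \Lambda_0(u)=\frac u\psi+(1+\gamma)\,\omega(u)+\frac{\phi\,\omega(u)^2}{u}.$$
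Since $\omega$ is log-convex, $\Lambda_0$ is strictly convex. It diverges at both ends of $(\theta_2,\infty)$. Let $t_c$ be its minimizer and define
$$\Lambda(t)=\Lambda_0(\max(t,t_c)),\qquad t\ge0 .$$
We shall see that $\Lambda(0)=\mathbf u_+$. All limits of random quantities are in probability.

**Theorem 2.1.** *Suppose $P\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$. Then the e.e.d. of $M$ converges to $\mu$, and $\lambda_r\to\mathbf u_+$ for every fixed $r\ge3$. If $f$ is odd and the laws of $w$ and $x$ are symmetric, then also $\lambda_1\to\mathbf u_+$.*

To locate the first two eigenvalues, set
$$\zeta(w)=\frac{|w|^2-n}{\sqrt n},\qquad c_n=\frac{\mathbb E\langle w,x\rangle^3}{6n}\,\mathbb Ef'''(\mathcal N).$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator $L^2(x)\to L^2(w)$ with kernel
$$b\langle w,x\rangle+d\,\zeta(w)+d\,\zeta(x)+c_n. \tag{2.1}$$

**Theorem 2.2.** *Suppose $P\le n^{1/4-\varepsilon}$ for some $\varepsilon>0$, and suppose that $\theta_3\kappa_w$, $\theta_3\kappa_x$ and $c_n$ are bounded. Then $\lambda_r-\Lambda(\sigma_r^2)\to0$ for every fixed $r$. If moreover $\mathbb Ew^{\otimes3}=\mathbb Ex^{\otimes3}=0$, then*
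$$\lambda_1-\Lambda\big(\theta_3\max(\kappa_w,\kappa_x)\big)\to0,\qquad \lambda_2-\Lambda\big(\theta_3\min(\kappa_w,\kappa_x)\big)\to0. \tag{2.2}$$
*In that case $\lambda_1\to\mathbf u_+$ whenever $\theta_3=0$.*

For $\theta_1=1$ and $\theta_2=0$, one finds $\Lambda(t)=(1+\alpha)(\gamma+\alpha)/\alpha$ when $\alpha=t/\psi>\sqrt\gamma$. This is the explicit formula of [BP22].

Isotropic log-concave vectors satisfy $P\le C\log n$ [Kla23] and $\kappa\le C$ [KL25], with $C$ universal. This gives the following consequence.

**Corollary 2.3.** *For isotropic log-concave $w$ and $x$, at most two eigenvalues stay above $\mathbf u_+$. If both laws are also symmetric, then (2.2) holds, and $\lambda_1\le\Lambda(C\theta_3)+o(1)$ with probability tending to one.*

The next theorem shows where these statements stop.

**Theorem 2.4.** *Fix $f,\phi,\psi$, an integer $r\ge1$ and a level $T>0$. In each case below there is a sequence of symmetric isotropic laws, common to $w$ and $x$, with the stated properties.*

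1. *If $f$ is not linear: $P=O(n^{1/2})$, $\kappa_w=O(1)$, the e.e.d. converges to $\mu$, and $\mathbb P(\lambda_r>T)\to1$.*
2. *If $\theta_3=0$ and $\mathbb Ef^{(4)}(\mathcal N)\ne0$: $P=O(n^{1/4})$ and $\mathbb P(\lambda_1>T)\to1$.*
3. *If $\mathbb Ef'''(\mathcal N)\neq0$: the coordinates are uniformly bounded, $\mathbb P(\lambda_r>T)\to1$, and there is $c>0$ independent of $n$ such that, for all $A$ and $t$,*
$$\mathbb P\big(|w^\top Aw-\operatorname{Tr}A|>t\big)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$

Part 1 applies to odd $f$ as well, so the exponent $1/2$ is optimal for both eigenvalue statements of Theorem 2.1. Part 2 shows that $1/4$ is optimal in Theorem 2.2. Part 3 shows that concentration of quadratic forms, the hypothesis of [FMPW26, MM26], does not force a rank two structure when it is imposed on $w$ and $x$.

**Remark 2.5.** Discrete laws have $P=\infty$, so Theorems 2.1 and 2.2 do not contain the Bernoulli case of [BP22]. We identify the critical exponents but not the behavior within a factor $n^{o(1)}$ of the thresholds. We do not study eigenvalues in gaps of the bulk.

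The proof has three steps.

*The kernel operator.* We expand the operator with kernel $f(\langle w,x\rangle/\sqrt n)$ in Appell polynomials [AT87] and bound the remainder by iterating the Poincaré inequality, a known device (see [GS19]). The main point is that the expansion runs in powers of $P/\sqrt n$. It also yields an Edgeworth expansion for $\langle w,x\rangle$. Related central limit theorems appear in [JLV20, BCG20].

*The population covariance.* Decoupling and Rudelson's inequality transfer the operator estimate to the covariance of a column of $Y$. This follows the treatment of kernel matrices in [MMM22].

*The sample covariance.* We adapt the barrier method of [BSS12, SV13, CT18] to a general covariance and to concentration constants growing like a power of $n$.

## 3. Preliminary steps

### 3.1. Notation and two standard bounds

Put $S=\langle w,x\rangle/\sqrt n$ and $\delta=P/\sqrt n\ge n^{-1/2}$. Tensors carry the Euclidean norm $|\cdot|$. For a kernel $K(w,x)$, we write $T_K:L^2(x)\to L^2(w)$ for the associated operator.

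We write $a\lesssim a'$ if $|a|\le n^{o(1)}a'$. For a random variable $\xi$, we write $\xi\prec a'$ if $\|\xi\|_q\lesssim a'$ for every fixed $q$.

The Poincaré inequality implies exponential concentration [BL97]. Thus, for Lipschitz $h$,
$$\|h(x)-\mathbb Eh(x)\|_q\le C_q\sqrt P\,\operatorname{Lip}(h), \tag{3.1}$$
and likewise for $w$.

Rudelson's inequality [Rud99] and symmetrization give, for independent vectors $v_1,\dots,v_N$ in a Hilbert space and $N\ge2$,
$$\mathbb E\Big\|\sum v_i\otimes v_i\Big\|\le2\Big\|\sum\mathbb E\,v_i\otimes v_i\Big\|+C\log N\ \mathbb E\max_i|v_i|^2. \tag{3.2}$$
The norm on the left is also the norm of the Gram matrix $\Gamma(v_i):=(\langle v_i,v_j\rangle)_{ij}$.

### 3.2. Moments of tensor powers

Let $a_k=|\mathbb Ex^{\otimes k}|^2$ and $V_k=\sup_{|T|=1}\operatorname{Var}\langle T,x^{\otimes k}\rangle$.

**Lemma 3.1.** *If $P=O(\sqrt n)$, then*
$$a_k\le C_kn^{k/2},\qquad V_k\le C_kn^{(k-1)/2},\qquad V_2\le CP,\qquad a_5\le Cn^2P .$$
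*The same bounds hold for $w$, and every moment of $S$ is bounded uniformly in $n$.*

*Proof.* We have $a_1=0$ and $V_1=1$. Each coordinate $x_i$ is centered with variance one, so
$$a_k=\sum_i\big|\mathbb E[x_i\,x^{\otimes(k-1)}]\big|^2\le nV_{k-1}.$$
Let $h=\langle T,x^{\otimes k}\rangle$, with $T$ symmetric of norm one. Apply the Poincaré inequality to $h-\langle\mathbb E\nabla h,x\rangle$ and use isotropy for the linear part. This gives
$$\operatorname{Var}h\le2|\mathbb E\nabla h|^2+2P\sum_i\operatorname{Var}\partial_ih\le2k^2(a_{k-1}+PV_{k-1}).$$
The first two bounds follow by induction. The same recursion gives in turn $V_2\le CP$, $a_3\le CnP$, $V_4\le CnP$ and $a_5\le Cn^2P$. Finally,
$$\mathbb E\langle w,x\rangle^{2k}=\langle\mathbb Ew^{\otimes2k},\mathbb Ex^{\otimes2k}\rangle\le C_kn^k.\qquad\square$$

By duality, every $\varphi\in L^2(x)$ satisfies
$$\big|\mathbb E[x^{\otimes k}\varphi]-\mathbb Ex^{\otimes k}\,\mathbb E\varphi\big|\le C_kn^{(k-1)/4}(\operatorname{Var}\varphi)^{1/2},\qquad |\mathbb E[x^{\otimes k}\varphi]|\le C_kn^{k/4}\|\varphi\|_2. \tag{3.3}$$

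### 3.3. Truncating $f$

Call a sequence of functions $F=F_n$ *tame* if $\|F^{(k)}\|_\infty\lesssim1$ for every $k\ge0$.

By Lemma 3.1, there is $R_n=n^{o(1)}$ such that $|S|$ and $|\mathcal N|$ exceed $R_n$ with probability smaller than any power of $n$. Multiply $f$ by a smooth even cutoff equal to one on $[-R_n,R_n]$ and supported in $[-2R_n,2R_n]$. With probability tending to one, $Y$ is unchanged. The Gaussian means of $f^2$ and of $f^{(k)}$ move by less than any power of $n$.

In Sections 4 and 6.1 we therefore assume that $f$ and $s\mapsto sf(s)$ are tame.

### 3.4. Appell polynomials

Define symmetric tensors $A_k(w)$ by the formal identity
$$\frac{e^{\langle u,w\rangle}}{\mathbb Ee^{\langle u,w\rangle}}=\sum_{k\ge0}\frac1{k!}\langle A_k(w),u^{\otimes k}\rangle .$$
Then $A_1=w$ and $A_2=ww^\top-I$. For $k\ge1$ and symmetric $T$, the identity gives
$$\mathbb EA_k=0,\qquad\nabla\langle T,A_k\rangle=k\,T(A_{k-1},\cdot),\qquad\mathbb E[w\otimes A_k]=\mathsf c^w_{k+1},$$
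where $\mathsf c_k^w$ is the $k$-th cumulant tensor of $w$.

Apply the Poincaré inequality $k-1$ times and then use isotropy. This gives the first bound below, and the second follows from it by duality:
$$\|\langle T,A_k\rangle\|_2\le k!\,P^{(k-1)/2}|T|,\qquad|\mathsf c^w_{k+1}|\le k!\sqrt n\,P^{(k-1)/2}. \tag{3.4}$$

For smooth $h$ with bounded derivatives, let $R=h-\sum_{k\le K}\frac1{k!}\langle\mathbb E\nabla^kh,A_k\rangle$. Then $\mathbb E\nabla^jR=0$ for $j\le K$, and $\nabla^{K+1}R=\nabla^{K+1}h$. Hence
$$\|R\|_2^2\le P^{K+1}\,\mathbb E|\nabla^{K+1}h|^2. \tag{3.5}$$

## 4. Asymptotics of the kernel operator when $P\le n^{1/2-\varepsilon}$

For tame $F$, write $F_k(x)=\mathbb E_wF^{(k)}(S)$ and $\bar F_k=\mathbb EF^{(k)}(S)$. Isotropy of $w$ gives $\operatorname{Lip}(F_k)\lesssim n^{-1/2}$, so
$$F_k-\bar F_k\prec\sqrt{P/n}\le n^{-1/4}. \tag{4.1}$$

Let $v\in L^2(x)$ be a unit vector and let $h(w)=\mathbb E_x[F(S)v(x)]$. Then
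$$\nabla^kh=n^{-k/2}\,\mathbb E_x[x^{\otimes k}F^{(k)}(S)v],$$
and (3.3) gives $|\nabla^kh|\lesssim n^{-k/4}$. The remainder in (3.5) is thus $\lesssim\delta^{(K+1)/2}$ in $L^2$. For some $K\ge4$ depending only on $\varepsilon$, and uniformly in $v$,
$$h-\mathbb Eh=\sum_{k=1}^K\frac{n^{-k/2}}{k!}\big\langle\mathbb E[x^{\otimes k}F_kv],A_k(w)\big\rangle+R,\qquad\|R\|_2\lesssim n^{-3}. \tag{4.2}$$

**Proposition 4.1.** *We have $|\mathbb ES^3|\le C\delta$, and for tame $F$,*
$$\mathbb EF(S)-\mathbb EF(\mathcal N)-\tfrac16\,\mathbb ES^3\ \mathbb EF'''(\mathcal N)\lesssim\delta^2 .$$

*Proof.* Let $G(s)=-\int_0^1\mathbb EF'(ts+\sqrt{1-t^2}\,\mathcal N)\,dt$. This function is tame and solves Stein's equation $G'-sG=F-\mathbb EF(\mathcal N)$. It also satisfies $\mathbb EG''(\mathcal N)=-\frac13\mathbb EF'''(\mathcal N)$.

Apply (4.2) to $G$ with $v=x_i$. Multiply by $w_i/\sqrt n$, take expectations and sum over $i$. We get
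$$\mathbb E[SG(S)]=\sum_{k=1}^K\frac{n^{-(k+1)/2}}{k!}\big\langle\mathsf c^w_{k+1},\mathbb E[x^{\otimes(k+1)}G_k]\big\rangle+O(n^{-2}).$$

We now replace $G_k$ by $\bar G_k$. For $k=1$ the error is $\operatorname{Cov}(|x|^2/n,G_1)\lesssim P/n$. For $k\ge2$, (3.3), (3.4) and (4.1) bound it by $n^{-1/2}\delta^{k/2}$. Both errors are $\lesssim\delta^2$. What remains is
$$\sum_k\frac{\bar G_k\,e_k}{k!},\qquad e_k=n^{-(k+1)/2}\big\langle\mathsf c^w_{k+1},\mathbb Ex^{\otimes(k+1)}\big\rangle .$$

By (3.4) and Lemma 3.1, these coefficients satisfy:

- $e_1=1$, and $e_2=\mathbb ES^3=O(\delta)$;
- $e_3=n^{-2}\big(\langle\mathsf c_4^w,\mathsf c_4^x\rangle+3(\operatorname{Var}|w|^2-2n)\big)=O(\delta^2)$;
- $|e_4|\le Cn^{-5/2}\cdot\sqrt n\,P^{3/2}\cdot\sqrt{a_5}=O(\delta^2)$;
- $e_k=O(\delta^{(k-1)/2})=O(\delta^2)$ for $k\ge5$.

Therefore
$$\mathbb EF(S)-\mathbb EF(\mathcal N)+\tfrac12\,\mathbb ES^3\ \mathbb EG''(S)\lesssim\delta^2 .$$
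In particular $\mathbb EF(S)-\mathbb EF(\mathcal N)\lesssim\delta$ for every tame $F$. Applying this last bound to $G''$ finishes the proof. $\square$

Let $f_{\rm row}(w)=\mathbb E_xf(S)$, $f_{\rm col}(x)=\mathbb E_wf(S)$ and $\bar f=\mathbb Ef(S)$. Define kernels $H$ and $D$ by
$$H=\sqrt n\,\big(f_{\rm row}(w)+f_{\rm col}(x)-\bar f\big),\qquad f(S)=bS+n^{-1/2}H+D. \tag{4.3}$$
The kernel $H$ has rank at most two, and $D$ has mean zero in each variable.

**Proposition 4.2.** *We have*

1. $\|T_D\|\lesssim n^{-1/2}\delta^{1/2}$;
2. $\|H-d\zeta(w)-d\zeta(x)-c_n\|_{L^2}\lesssim Pn^{-1/4}+P^2n^{-1/2}$.

*Proof.* Take $F=f$ in (4.2). Split the $k$-th term as $h_k'+h_k''$, where
$$h_k'=\frac{n^{-k/2}}{k!}\,\mathbb E[f_kv]\,\big\langle\mathbb Ex^{\otimes k},A_k\big\rangle .$$
By Lemma 3.1, (3.3) and (3.4),
$$\|h_k'\|_2\le C_kn^{-1/4}\delta^{(k-1)/2}\,|\mathbb Ef_kv|,\qquad\|h_k''\|_2\le C_kn^{-1/2}\delta^{(k-1)/2}\operatorname{Var}(f_kv)^{1/2}. \tag{4.4}$$

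*Part 1.* Since $T_D$ kills constants, we may assume $\mathbb Ev=0$. Then
$$T_Dv=h-\mathbb Eh-bn^{-1/2}\langle w,\mathbb E[xv]\rangle .$$
By (4.1), $|\mathbb Ef_kv|\lesssim n^{-1/4}$. So (4.4) bounds each term with $k\ge2$ by $n^{-1/2}\delta^{1/2}$.

The term $k=1$ leaves $n^{-1/2}\langle w,\mathbb E[x(f_1-b)v]\rangle$. Proposition 4.1 gives $\bar f_1-b\lesssim\delta$. For a unit vector $u$, Hölder's inequality gives
$$\big|\mathbb E[\langle u,x\rangle(f_1-\bar f_1)v]\big|\le\|\langle u,x\rangle\|_4\,\|f_1-\bar f_1\|_4\lesssim\sqrt P\sqrt{P/n}=\delta .$$
This term is therefore $\lesssim n^{-1/2}\delta$.

*Part 2.* Take $v=1$, so that $h=f_{\rm row}$. By (4.1) and (4.4), we have $\|h_k''\|_2\lesssim\sqrt P/n$ for all $k$, and $\|h_k'\|_2\lesssim n^{-1/4}\delta$ for $k\ge3$. Moreover $h_1'=0$ and $\sqrt n\,h_2'=\frac12\bar f_2\,\zeta(w)$.

Since $\frac12\bar f_2-d\lesssim\delta$ and $\|\zeta\|_2\le C\sqrt P$, it follows that
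$$\big\|\sqrt n\,(f_{\rm row}-\bar f)-d\zeta(w)\big\|_2\lesssim Pn^{-1/4}.$$
The same holds for $f_{\rm col}$. Finally, Proposition 4.1 gives $\sqrt n\,\bar f-c_n\lesssim P^2n^{-1/2}$. $\square$

## 5. Behavior of the largest eigenvalues for weakly concentrated columns

For a compactly supported law $\nu$ on $[0,\infty)$ and $c>0$, set
$$\Psi(t)=t+c\int\frac{ts}{t-s}\,d\nu(s),\qquad\Theta(\ell)=\inf\{\Psi(t):t>\max(\ell,\max\operatorname{supp}\nu)\}.$$
The function $\Psi$ is convex to the right of the support. Let $t_*$ be the point, possibly the left endpoint, where it reaches its infimum there.

We use two classical facts about $K=\frac1N\sum_{i\le N}g_ig_i^\top$, where the $g_i\in\mathbb R^p$ are i.i.d., $p/N\to c$, and $\Sigma=\mathbb Egg^\top$ has bounded norm and limiting e.e.d. $\nu$.

- [BZ08] If $\mathbb E|g^\top Ag-\operatorname{Tr}A\Sigma|^2=o(N^2)$ for all $A$ of bounded norm, then the e.e.d. of $K$ converges to the Marchenko–Pastur law with population $\nu$ and ratio $c$.
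- [SC95] The top edge of this law is $\Theta(0)$. Let $\underline\mu$ be the corresponding limit for the $N\times N$ matrix $\frac1N\Gamma(g_i)$, and put $t(z)^{-1}=\int(z-s)^{-1}d\underline\mu(s)$. Then $t$ maps $(\Theta(0),\infty)$ onto $(t_*,\infty)$ and is the inverse of $\Psi$ there.

The limit in the next proposition is the usual spike map [BY12]. It was obtained in [WWF24] under concentration of quadratic forms at the optimal scale. We need it under a hypothesis that loses a power of $N$.

**Proposition 5.1.** *In this setting, suppose that $\lambda_r(\Sigma)\to\ell_r$ for every $r$. Let $Q=N^{1/2-\varepsilon}$, and suppose that $\|h(g)-\mathbb Eh(g)\|_q\le C_q\sqrt Q$ for all $q$ and all 1-Lipschitz $h$. Then the e.e.d. of $K$ converges as above, and $\lambda_r(K)\to\Theta(\ell_r)$ for every $r$.*

*Proof.* For $A\ge0$, the hypothesis gives
$$\big\|\,|A^{1/2}g|-(\operatorname{Tr}A\Sigma)^{1/2}\big\|_q\le C_q(Q\|A\|)^{1/2}. \tag{5.1}$$
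Hence $\frac1N(g^\top Ag-\operatorname{Tr}A\Sigma)$ is $O(\sqrt{Q/N})$ in every $L^q$, for all complex $A$ of bounded norm. In particular [BZ08] applies.

*Upper bound.* Compress to the orthogonal complement of the top $r-1$ eigenvectors of $\Sigma$. By the min-max principle, it then suffices to treat $r=1$.

Fix $\eta>0$ and $t>\ell_1+\eta$. Put
$$\Sigma'=\Sigma+\eta I,\qquad \tilde g=\Sigma'^{-1/2}g,\qquad k=1+\tfrac1N\operatorname{Tr}\Sigma'(t-\Sigma')^{-1}.$$
Then $\mathbb E\tilde g\tilde g^\top\le I$. Start from $B=k(t\Sigma'^{-1}-I)>0$, for which $\operatorname{Tr}B^{-1}=N(1-1/k)$. For $i=1,\dots,N$, perform two operations.

1. If $\operatorname{Tr}B^{-2}>N\log N$, add a multiple of $I$ to $B$ until equality holds.
2. Replace $B$ by $B+s_iI-\tilde g_i\tilde g_i^\top/N$, where $\displaystyle s_i=\frac{(1+\eta)k}{N}\,\frac{\tilde g_i^\top B^{-2}\tilde g_i}{\operatorname{Tr}B^{-2}}$.

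We claim that, with probability tending to one, $B$ stays positive definite and $\operatorname{Tr}B^{-1}$ never increases. Stop the procedure at the first failure.

After operation 1, we have $\|B^{-1}\|\le\sqrt{N\log N}$, so $Q\|B^{-1}\|/N\le N^{-\varepsilon/2}$ for large $N$. By (5.1), with conditional probability $1-o(1/N)$,
$$\tfrac1N\tilde g_i^\top B^{-1}\tilde g_i\le1-\tfrac1k+o(1)\qquad\text{and}\qquad s_i\|B^{-1}\|=o(1).$$
On this event, the Sherman–Morrison formula shows that operation 2 preserves positivity. It changes $\operatorname{Tr}B^{-1}$ by at most
$$-(1-o(1))\,s_i\operatorname{Tr}B^{-2}+(k+o(1))\,\tfrac1N\tilde g_i^\top B^{-2}\tilde g_i\le0 .$$
This proves the claim.

Operation 1 lowers $\operatorname{Tr}B^{-1}$ at rate at least $N\log N$, so its shifts add up to at most $1/\log N$. Each $s_i$ has conditional mean at most $(1+\eta)k/N$ and second moment $O(Q^2/N^2)$. Thus $\sum s_i\le(1+\eta)k+o(1)$ in probability. Positivity of the final matrix now gives
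$$K\le kt\,I+(\eta k+o(1))\Sigma'.$$
As $N\to\infty$ and then $\eta\to0$, we have $kt\to\Psi(t)$. Optimizing over $t$ yields the upper bound.

*Lower bound.* If $\ell_r\le t_*$, the bound follows from the convergence of the e.e.d. Suppose then that $\ell_r>t_*$.

Fix $z$ with $\operatorname{Im}z>0$. Let $R=(z-K)^{-1}$, let $R_i$ be the same resolvent with $g_i$ removed, and put $\rho_i=1-g_i^\top R_ig_i/N$. The numbers $(z\rho_i)^{-1}$ are the diagonal entries of the resolvent of $\frac1N\Gamma(g_i)$. In particular the $\rho_i^{-1}$ are bounded.

By (5.1), and by Burkholder's inequality applied to $\operatorname{Tr}R_i\Sigma$, we have $\rho_i-\mathbb E\rho_i=O(\sqrt{Q/N})$ in every $L^q$. Averaging the diagonal entries shows that $\mathbb E\rho_i\to t(z)/z$.

Let $u_1,\dots,u_r$ be top orthonormal eigenvectors of $\Sigma$. By (5.1), $u_a^\top(R-R_i)u_{a'}=O(Q/N)$ in $L^2$. The Efron–Stein inequality then gives $\operatorname{Var}(u_a^\top Ru_{a'})=O(Q^2/N)\to0$. Moreover,
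$$z\,\mathbb Eu_a^\top Ru_{a'}-\delta_{aa'}=\mathbb E\big[\rho_1^{-1}\,u_a^\top g_1\,g_1^\top R_1u_{a'}\big]=\frac{\lambda_a(\Sigma)}{\mathbb E\rho_1}\,\mathbb Eu_a^\top Ru_{a'}+O(Q/\sqrt N).$$
It follows that
$$u_a^\top Ru_{a'}\to\delta_{aa'}\,\frac{t(z)}{z\,(t(z)-\ell_a)}.$$

The limit has a pole at $\Psi(\ell_a)\ge\Psi(\ell_r)$. The limiting spectral measure of $u_a$ therefore has an atom there.

Take a continuous, compactly supported $\chi\ge0$ that is positive at these atoms and vanishes below $\Psi(\ell_r)-\eta$. The matrix $(u_a^\top\chi(K)u_{a'})_{a,a'\le r}$ converges to an invertible diagonal matrix. Hence $\chi(K)$ has rank at least $r$, and $\lambda_r(K)\ge\Psi(\ell_r)-\eta$, with probability tending to one. $\square$

## 6. Proof of the main results

### 6.1. Proofs of Theorems 2.1 and 2.2

For $\iota\in\{0,1\}$, set $\mathcal K=b\langle w,x\rangle+\iota H$. Let $Y^\iota$ be the matrix with entries $(n^{-1/2}\mathcal K+D)(w_i,x_j)$, and let $M^\iota=\frac1mY^\iota Y^{\iota\top}$. By (4.3), $Y^1=Y$, and $Y-Y^0$ has rank at most two.

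**Proposition 6.1.** *Suppose that $P\le n^{1/2-\varepsilon}$ and that $\iota\|H\|_{L^2}$ is bounded. Let $s_1\ge s_2\ge\cdots$ be the singular values of $T_{\mathcal K}$. Then the e.e.d. of $M^\iota$ converges to $\mu$, and $\lambda_r(M^\iota)-\Lambda(s_r^2)\to0$ for every $r$. Moreover $\mathbf u_+=\Lambda(0)$.*

*Proof.* Passing to subsequences, we may assume that $s_r^2\to t_r$ for every $r$. Given $W$, the columns of $Y^\iota$ are i.i.d. Their second moment matrix is
$$\Sigma=\Gamma\big(n^{-1/2}z_i+\Phi_i\big),\qquad z_i=\mathcal K(w_i,\cdot),\qquad\Phi_i=D(w_i,\cdot),$$
where the Gram matrix is taken in $L^2(x)$.

By isotropy of $x$, the maps $w_i\mapsto z_i$ and $w_i\mapsto\sqrt n\,\Phi_i$ have Lipschitz constants $\lesssim1$. The vectors $z_i$ lie in
$$\mathcal V=\operatorname{span}\{1,f_{\rm col},\text{ the $n$ coordinates of }x\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\Phi_i^\perp=\Phi_i-\Pi\Phi_i$. Then
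$$\Sigma=\Gamma\big(n^{-1/2}z_i+\Pi\Phi_i\big)+\Gamma(\Phi_i^\perp). \tag{6.1}$$

*Step 1: the nonlinear part.* By Proposition 4.2,
$$\mathbb E|\Pi\Phi_i|^2\le(n+2)\|T_D\|^2\lesssim\delta .$$
By (3.1), $|\Pi\Phi_i|\prec\delta^{1/2}$. So (3.2) gives $\mathbb E\|\Gamma(\Pi\Phi_i)\|\lesssim\delta$.

Similarly, $|\Phi_i|-\|D\|_{L^2}\prec\delta^{1/2}$. By (4.1) and Proposition 4.1,
$$\|D\|_{L^2}^2=\mathbb E(f(S)-bS)^2+o(1)\to\theta_1-\theta_2 .$$
Hence the diagonal entries of $\Gamma^\perp:=\Gamma(\Phi_i^\perp)$ converge uniformly to $\theta_1-\theta_2$. Also, (3.2) gives $\mathbb E\|\Gamma^\perp\|\lesssim1$.

Let $O$ be the off-diagonal part of $\Gamma^\perp$. It equals four times the average, over all subsets $I$, of the block $I\times I^c$ of $\Gamma^\perp$. Therefore
$$\mathbb E\|O\|\le4\,\mathbb E\|O'\|,\qquad O'_{ij}=\langle\Phi_i^\perp,\Phi_j'^\perp\rangle,$$
where $(\Phi_j')$ is built from an independent copy $(w_j')$ of the rows.

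Given $W$, the columns $o_j$ of $O'$ are i.i.d., and
$$\|\mathbb E\,o_jo_j^\top\|\le\|T_D\|^2\,\|\Gamma^\perp\|\lesssim n^{-1}\delta\,\|\Gamma^\perp\|.$$
As a function of $w_j'$, the norm $|o_j|$ has Lipschitz constant $\lesssim n^{-1/2}\|\Gamma^\perp\|^{1/2}$. So $|o_j|\prec(\delta\|\Gamma^\perp\|)^{1/2}$ conditionally on $W$. By (3.2), $\mathbb E[\|O'\|^2\mid W]\lesssim\delta\|\Gamma^\perp\|$. Thus $\mathbb E\|O\|\lesssim\delta^{1/2}$, and
$$\|\Gamma^\perp-(\theta_1-\theta_2)I\|\to0 .$$

*Step 2: the linear part.* The vectors $z_i\in\mathcal V$ have second moment operator $T_{\mathcal K}^*T_{\mathcal K}$. Up to a perturbation of bounded rank, it equals $\theta_2I$ on $\mathcal V$.

Apply Proposition 5.1 with $N=n_1$, $c=\psi$ and $\nu=\delta_{\theta_2}$. The function
$$\Psi_1(u)=u+\frac{\psi\theta_2u}{u-\theta_2}$$
reaches its infimum at $u_1=\theta_2(1+\sqrt\psi)$. In particular $\|\Gamma(n^{-1/2}z_i)\|$ is bounded in probability. By (6.1) and Step 1,
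$$\big\|\Sigma-(\theta_1-\theta_2)I-\Gamma(n^{-1/2}z_i)\big\|\to0 .$$

Define
$$a(u)=\theta_1-\theta_2+\Psi_1(u)/\psi=u/\psi+\omega(u).$$
We conclude that $\lambda_r(\Sigma)\to a(\max(t_r,u_1))$. The e.e.d. of $\Sigma$ converges to a law $\nu_1$ with top edge $a(u_1)$. When $\theta_2=0$, $a(0)$ is understood as $\theta_1$.

The law $\nu_1$ is also the limit for $(\theta_1-\theta_2)I+\theta_2\tilde W\tilde W^\top/n$. The relation between $t(z)$ and $\Psi_1$ gives
$$\int\frac{d\nu_1(s)}{a(u)-s}=\frac\psi u,\qquad u>u_1. \tag{6.2}$$

*Step 3: the columns.* Proposition 5.1, applied to the rows of $W$, shows that $\|W\|/\sqrt n$ converges. Along a further subsequence, this and the limits of Step 2 hold almost surely. A column of $Y^\iota$ is then a function of $x$ with Lipschitz constant $\lesssim1$.

Apply Proposition 5.1 conditionally on $W$, with $N=m$, $c=\gamma$ and $\nu=\nu_1$. The limiting e.e.d. is that of the Gaussian linear model, namely $\mu$. By (6.2), the corresponding function $\Psi_2$ satisfies
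$$\Psi_2(a(u))=(1-\gamma)\,a(u)+\frac{\phi\,a(u)^2}{u}=\Lambda_0(u),\qquad u>u_1 .$$
Hence
$$\lambda_r(M^\iota)\to\inf\{\Lambda_0(u):u>\max(t_r,u_1)\},\qquad\mathbf u_+=\inf_{u>u_1}\Lambda_0(u).$$

It remains to check that $t_c>u_1$. This is clear if $\theta_2=0$. If $\theta_2>0$, then $a'(u_1)=0$, so $\Lambda_0'(u_1)=-\phi\,a(u_1)^2/u_1^2<0$. The two infima are thus $\Lambda(t_r)$ and $\Lambda(0)$. $\square$

*Proof of Theorem 2.1.* Take $\iota=0$. Then $s_r^2=\theta_2<t_c$, so $\lambda_r(M^0)\to\mathbf u_+$ for every fixed $r$. Since $Y-Y^0$ has rank at most two, the matrices $M$ and $M^0$ have the same limiting e.e.d., and
$$\lambda_{r+2}(M^0)\le\lambda_r(M)\le\lambda_{r-2}(M^0),\qquad r\ge3 .$$
If $f$ is odd and both laws are symmetric, then $H=0$ and $M=M^0$. $\square$

*Proof of Theorem 2.2.* By part 2 of Proposition 4.2, $\|H\|_{L^2}$ is bounded and $s_r-\sigma_r\to0$. Apply Proposition 6.1 with $\iota=1$.

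If third moments vanish, then $c_n=0$ and $\zeta$ is orthogonal to all affine functions. The three remaining terms of (2.1) then have mutually orthogonal ranges, and so do their adjoints. The squared singular values are $\theta_3\kappa_w$, $\theta_3\kappa_x$, and $\theta_2$ with multiplicity $n$. Since $\Lambda$ is constant on $[0,\theta_2]$, (2.2) follows. $\square$

### 6.2. Proof of Theorem 2.4

We return to the untruncated $f$. The rows and columns will be built from auxiliary variables, which we regard as part of them. A prime denotes the variables attached to a column.

**Lemma 6.2.** *Let $\varphi_1,\dots,\varphi_r$ be uniformly bounded orthonormal functions of a row, and let $\varphi_1',\dots,\varphi_r'$ be the same functions of a column. Suppose that $\mathbb Ef(S)^2=O(1)$ and*
$$\sqrt n\,\mathbb E[f(S)\varphi_a\varphi'_{a'}]\to\sigma\,\delta_{aa'}.$$
*Suppose also that $\mathbb E[f(S)\varphi_a'\mid\text{row}]$ and $\mathbb E[f(S)\varphi_a\mid\text{column}]$ tend to zero in $L^2$. Then $\lambda_r\ge\sigma^2/\psi-o(1)$ with probability tending to one.*

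*Proof.* Consider
$$\frac{\sqrt n}{n_1m}\sum_{i,j}Y_{ij}\,\varphi_a(i)\,\varphi'_{a'}(j).$$
Summands sharing neither a row nor a column are independent. The variance is therefore at most $n\big(o(1)/n_1+o(1)/m+C/(n_1m)\big)$, which tends to zero. So the sum converges to $\sigma\delta_{aa'}$.

The vectors $(\varphi_a(i)/\sqrt{n_1})_i$ are asymptotically orthonormal, and so are the vectors $(\varphi'_a(j)/\sqrt m)_j$. Thus $Y$ has $r$ singular values of size at least $(|\sigma|-o(1))\sqrt{n_1m/n}$. $\square$

*A sparse variable.* Let $E$ be a standard exponential variable. Let $U$ equal $2E$ with probability $\frac13$ and $-E$ with probability $\frac23$. Then
$$\mathbb EU^j=\tfrac13\,j!\,\big(2^j+2(-1)^j\big),$$
which vanishes only for $j=1$. With an independent Bernoulli variable $\beta$ of parameter $p$, set
$$y=\frac{\beta U}{2\sqrt p}.$$
Then $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $\mathbb Ey^4=9/p$.

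The Hardy inequality $\mathbb E(h(E)-h(0))^2\le4\,\mathbb Eh'(E)^2$ [BL97] passes to mixtures. Hence $y$ and its symmetrization have Poincaré constant at most $4/p$.

*Proof of part 1.* Take $p=\alpha n^{-1/2}$ and $k=\lfloor A\sqrt n\rfloor$, with constants $\alpha$ and $A$ chosen below. The vector $w$ consists of $r$ independent blocks of size $k$, followed by $n-rk$ independent standard Gaussians.

Block $a$ is $\tau_a(y_1,\dots,y_k)$, where the $y_\ell$ are i.i.d. copies of $y$. The independent variable $\tau_a$ takes the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. The law of $w$ is symmetric and isotropic, and $\operatorname{Var}|w|^2=O(n+k^2+k/p)=O(n)$.

Given $\tau_a$, a block has Poincaré constant at most $8/p$. It has an atom at the origin of mass $\pi\ge(1-p)^k$, and $(1-p)^k\to e^{-A\alpha}$. Since $\pi\,(h(0)-\mathbb Eh)^2\le\operatorname{Var}h$, we get, conditionally on $\tau_a$,
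$$\mathbb E(h-h(0))^2\le\Big(1+\frac1\pi\Big)\frac8p\,\mathbb E|\nabla h|^2 .$$
This inequality survives averaging over $\tau_a$. By tensorization, $P=O(\sqrt n)$. Lemma 3.1 then bounds the moments of $S$.

Let $S_0$ be the contribution of the Gaussian coordinates to $S$. It converges in law to $\mathcal N$. Call a coordinate $\ell$ a *collision* if $\beta_\ell\beta_\ell'=1$.

- Without a collision, $S=S_0$.
- A single collision, in block $a$, has probability $(A\alpha^2+o(1))n^{-1/2}$. It adds $\tau_a\tau_a'UU'/(4\alpha)$ to $S_0$.
- Two or more collisions have probability $O(1/n)$. By Hölder's inequality they contribute $o(n^{-1/2})$ to $\mathbb E|f(S)-f(S_0)|$.

With $J(s)=\mathbb Ef\big(\mathcal N+sUU'/(4\alpha)\big)$, this gives
$$\sqrt n\,\mathbb E[f(S)-f(S_0)\mid\tau,\tau']\to A\alpha^2\sum_aJ(\tau_a\tau_a').$$

Take
$$\varphi_a=\sqrt{8/3}\,\big(\mathbf 1_{\tau_a=\sqrt2}-\tfrac12\mathbf 1_{\tau_a=0}\big).$$
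These functions are centered and orthonormal, and they are independent of the Gaussian coordinates. Also $J(0)=0$ and $\mathbb E(f(S)-f(S_0))^2\to0$. So Lemma 6.2 applies, with $\sigma=A\alpha^2J(2)/6$.

Since $f$ is not linear, there is a least $j\ge2$ with $\mathbb Ef^{(j)}(\mathcal N)\ne0$. As $\mathbb EU=0$, Taylor's formula gives
$$J(2)=\frac{(\mathbb EU^j)^2\,\mathbb Ef^{(j)}(\mathcal N)}{j!\,(2\alpha)^j}+O(\alpha^{-j-1}).$$
Fix $\alpha$ so large that $J(2)\neq0$. Then fix $A$ so large that $\sigma^2>\psi T$.

For the bulk, replace the $r$ blocks by Gaussian coordinates, keep the other coordinates, and call the resulting matrix $Y^{\rm G}$. Then $\mathbb E\|Y-Y^{\rm G}\|_F^2=o(n^2)$. By the Hoffman–Wielandt inequality and Theorem 2.1, the e.e.d. of $M$ converges to $\mu$. $\square$

*Proof of part 2.* Let the coordinates of $w$ and $x$ be i.i.d. symmetrized copies of $y$, with $p=\alpha n^{-1/4}$. Then $P\le4n^{1/4}/\alpha$.

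The variable $S$ is a sum of $n$ i.i.d. symmetric terms. Each has fourth moment $81p^{-2}n^{-2}$, and absolute moments $O(p^{-4}n^{-3})$ of every order at least six. Replace these terms one at a time by Gaussians and expand to sixth order. The intermediate sums have bounded moments by Rosenthal's inequality, and they converge in law to $\mathcal N$, uniformly in the step. Hence
$$\sqrt n\,\mathbb Ef(S)\to\frac{81}{24\alpha^2}\,\mathbb Ef^{(4)}(\mathcal N).$$
By (4.1) and truncation, the row and column means of $f(S)$ tend to zero in $L^2$. Apply Lemma 6.2 with the single function $\varphi_1=1$, and take $\alpha$ small. $\square$

*Proof of part 3.* Split the coordinates into $r$ blocks of size $n/r+O(1)$. In block $a$, set $w_\ell=\tau_a\xi_\ell$. Here the $\tau_a$ are independent uniform signs. The $\xi_\ell$ are i.i.d. two-valued variables with mean zero, variance one and third moment $s$.

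Given $\tau$, the coordinates are independent, bounded, centered and of variance one. The Hanson–Wright inequality [RV13] therefore holds conditionally on $\tau$, and so it holds unconditionally.

Given $\tau$ and $\tau'$, the variable $S$ is a sum of independent terms of size $O(n^{-1/2})$. Gaussian replacement, now to fourth order, gives
$$\sqrt n\,\mathbb E[f(S)\mid\tau,\tau']\to\frac{s^2\,\mathbb Ef'''(\mathcal N)}{6r}\sum_a\tau_a\tau_a' .$$
Replacement in the column alone gives, uniformly,
$$\mathbb E[f(S)\mid\text{row},\tau']=\mathbb E_{\mathcal N}f(|w|\mathcal N/\sqrt n)+o(1).$$
The leading term does not depend on $\tau'$, so $\mathbb E[f(S)\tau'_a\mid\text{row}]\to0$. The same holds with rows and columns exchanged.

Lemma 6.2 now applies with $\varphi_a=\tau_a$ and $\sigma=s^2\,\mathbb Ef'''(\mathcal N)/(6r)$. A two-valued law can have any third moment, so we may choose $s$ with $\sigma^2>\psi T$. $\square$
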